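# INTEGRAL FUNCTIONALS OF A ROUGH NUISANCE: EFFICIENT INFERENCE BEYOND THE $s>d/4$ RULE

Claude

*Autonomous unpublished manuscript*

We study confidence intervals for $\int\varphi(f(x))\,dx$ when the nuisance $f$ is defined in dimension $d$ and has unknown smoothness $s>0$. Examples include the integrated square of a density, the entropy, and the average treatment effect. Over smoothness balls, $\sqrt n$-inference for these functionals is impossible when $s<d/4$. We show that this barrier disappears for statistically self-similar nuisances. We build one estimator, depending only on $\varphi$ and $d$, that extrapolates U-statistics across resolutions. Its Wald interval is honest and efficient whenever the bias on a grid of $k$ cells follows a scaling law with unknown exponents, up to a remainder $O(k^{-b})$ with $b>1/2$. Our main result is that almost every path of a Matérn-type Gaussian field has this property, together with all its smooth transformations, at every smoothness and in every dimension. The same holds for non-Gaussian Haar series. For the integrated square, we show that the condition $b>1/2$ is sharp. Under a polished tail condition, we also give honest intervals that adapt across this threshold with no logarithmic loss.

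Keywords: semiparametric efficiency; adaptive confidence interval; self-similarity; U-statistic; Gaussian random field

## 1 Introduction

### 1.1 Motivation and results overview

Semiparametric inference promises parametric precision for a low-dimensional target in the presence of an unknown function. The promise depends on smoothness. First-order corrections require the nuisance to be estimated with $o_p(n^{-1/4})$ errors, which corresponds to $s>d/2$. Higher-order corrections lower the requirement to $s>d/4$. Below that threshold, no estimator converges at rate $\sqrt n$ uniformly over a smoothness ball. With twenty covariates, even the best methods need five derivatives.

Delatte (2026) studies inference on both sides of the threshold for the integrated square of a univariate density. When $s<1/4$, the resulting intervals shrink at rate $n^{4s/(4s+1)}$ and require both the value of $s$ and a prior bound on the bias. Two questions are left open there: how to quantify uncertainty when $s$ is unknown, and how to treat other functionals. Some restriction beyond smoothness is needed for the first. We answer both under a restriction that standard models of rough functions satisfy, and we find that it restores the parametric rate.

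The mechanism is as follows. Replace $f$ by its averages on a grid of $k$ cells. The functional of this coarse version can be estimated efficiently for $k$ almost as large as $n$. It differs from the target by a bias of order $k^{-2s/d}$, which is too large when $s<d/4$. However, this bias is an average of $k$ small local contributions. When the fine structure of $f$ is random, the bias should differ from a regular function of $k$ by less than $k^{-1/2}$. At $k\approx n$, that difference is below the sampling error for every $s$ and $d$. The regular part can be learned from neighboring resolutions and removed.

Section 2 carries out the statistical half of this argument. The regular part may be any finite sum of unknown powers of $k$, with logarithmic or oscillating factors. We need no separation of the exponents and no lower bound on the coefficients. The resulting Wald interval is honest, meaning that its asymptotic coverage is uniform, over classes that contain the classical balls with $s>d/4$.

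Section 3 contains the probabilistic half and the main theorem. For a nonlinear functional of a dependent field, the regular part is itself random and may have many terms. We prove that the required expansion holds almost surely. As one consequence, suppose that the covariate density, the propensity score and the outcome regressions are unknown smooth transformations of Matérn paths with unknown parameters. Then the average treatment effect has an efficient $\sqrt n$ confidence interval, however rough the paths and whatever the dimension. For the integrated square, we obtain the same conclusion in all the Weierstrass designs simulated by Delatte (2026).

Section 4 shows, for the integrated square, that the phase transition is governed by the accuracy of the scaling law. We give matching lower and upper bounds on interval length on both sides of the transition.

All results are asymptotic with $d$ fixed. The tuning sequences are chosen for the proofs, and we make no claim about moderate samples.

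### 1.2 Literature overview

The smoothness threshold is due to Bickel and Ritov (1988). It was extended to integral functionals by Birgé and Massart (1995) and to missing-data functionals by Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). Aronow and Lopatto (2026) give recent results under rough designs. Efficient estimators above the threshold are developed in Robins, Li, Tchetgen, and van der Vaart (2008) and Mukherjee, Newey, and Robins (2017). Below it, adaptive estimation costs a logarithmic factor – see Efromovich and Low (1996), Giné and Nickl (2008), and Mukherjee, Tchetgen Tchetgen, and Robins (2015).

Self-similarity was brought to adaptive confidence sets by Picard and Tribouley (2000) and Giné and Nickl (2010). The polished tail condition is due to Szabó, van der Vaart, and van Zanten (2015), and Schennach (2020) uses power-law Fourier tails for a similar purpose. These papers bound the bias and keep the nonparametric rate. Removing the bias by combining bandwidths is classical when smoothness supplies known exponents – see Powell, Stock, and Stoker (1989) and Berrett, Samworth, and Yuan (2019). Extrapolation with unknown exponents goes back to Aitken (1926) and Shanks (1955). Signals obeying unknown linear equations were studied statistically by Goldenshluger and Nemirovski (1997). Our U-statistics use the polynomial approximation method of Lepski, Nemirovski, and Spokoiny (1999), applied to entropy by Han, Jiao, Weissman, and Wu (2020).

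The closest precedent we know for the gain in rate comes from spatial statistics. In a correctly specified Gaussian process regression, the noise variance can be $\sqrt n$-estimable although the process is rough – see Chen, Simpson, and Ying (2000) and Tang, Zhang, and Banerjee (2021). The concentration of quadratic quantities under a Gaussian prior is also central to Freedman (1999). Our results concern general nonlinear functionals, hold conditionally on the path, and use no likelihood for the field. The proof of Theorem 3.1 follows the idea of the short-distance expansion of Wilson (1969). Marcus and Rosen (2010) prove related expansions for increments of one-dimensional Gaussian processes.

### 1.3 Notations

Let $\mathcal D_j$ be the partition of $[0,1)^d$ into $k_j=2^{jd}$ dyadic cubes. We write $|c|$ for the volume of a cube, $f_c$ for the average of $f$ on it, and $f_j$ for the function equal to $f_c$ on each $c\in\mathcal D_j$. The empirical measure is $\mathbb P_n$, and $(n)_l=n(n-1)\cdots(n-l+1)$. The norm $\|\cdot\|_2$ refers to Lebesgue measure and $\|\cdot\|_{L^2}$ to the underlying probability. Weak convergence is written $\rightsquigarrow$, and $z_u$ is the standard normal $u$-quantile. Smooth means $C^\infty$. Constants $C$ may change between lines.

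## 2 Scaling conditions and extrapolated estimation

### 2.1 Functionals and scaling laws

Let $(X_i,W_i)$, $i\le n$, be i.i.d. with law $P$, where $X\in[0,1)^d$ has density $p$ and $W\in\mathbb R^\kappa$. The nuisance and the target are
$$f(x):=p(x)\,\mathbb E[W\mid X=x],\qquad \theta:=\int\varphi(f(x))\,dx .$$
The known function $\varphi$ is real-analytic on a product $\mathcal O$ of open intervals. Three examples are:

- With $W=1$, the choices $\varphi(y)=y^2$ and $\varphi(y)=-y\log y$ give the integrated square and the entropy.
- With a binary treatment $A$, an outcome $Y$, and $W=(A,AY,1-A,(1-A)Y)$, the choice $\varphi(y)=(y_1+y_3)(y_2/y_1-y_4/y_3)$ gives the average treatment effect under unconfoundedness.
- With $W=(1,A,Y,AY)$, the choice $\varphi(y)=y_4-y_2y_3/y_1$ gives $\mathbb E[\operatorname{cov}(A,Y\mid X)]$.

Define
$$L_n:=(\mathbb P_n-P)\big[\nabla\varphi(f(X))\cdot W\big],\qquad \sigma^2:=\operatorname{Var}\big(\nabla\varphi(f(X))\cdot W\big).$$
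Then $\sigma^2$ is the nonparametric information bound. We call an estimator efficient if it equals $\theta+L_n+o_p(n^{-1/2})$.

We assume that, for some compact box $\mathcal K\subset\mathcal O$ and some $B,s>0$,
$$|W|\le B,\qquad p\le B,\qquad f\in\mathcal K,\qquad \|f-f_j\|_2\le B2^{-js}\quad(j\ge0).\tag{2.1}$$
None of these constants is known, and $s$ may be arbitrarily small. Our main condition concerns the coarse functionals
$$\theta_j:=\int\varphi(f_j(x))\,dx .$$

For an integer $r\ge0$ and $0\le\rho<1$, let $\mathcal E(r,\rho)$ be the set of real sequences $(e_i)_{i\ge0}$ satisfying a recurrence
$$\sum_{l=0}^r\pi_le_{i+l}=0\qquad(i\ge0),$$
where $\sum_l\pi_lz^l$ is some monic real polynomial of degree $r$ with all roots in $\{|z|\le\rho\}$. These sets increase with $r$ and $\rho$, and $\mathcal E(0,\rho)=\{0\}$. We call their members *transients*. Up to finitely many terms, a transient is a finite linear combination of sequences $i^az^i$ with $a$ a nonnegative integer and $|z|<1$. Sums and products of transients are transients.

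The distance of the bias from a scaling law beyond resolution $j$ is
$$\Delta_j:=\inf_{e\in\mathcal E(r,\rho)}\ \sup_{i\ge0}|\theta_{j+i}-\theta-e_i| .$$
It is nonincreasing in $j$. We denote by $\mathcal F=\mathcal F(\mathcal K,B,s,r,\rho,b)$ the class of laws satisfying (2.1) and
$$\Delta_j\le Bk_j^{-b}\qquad(j\ge0).\tag{2.2}$$

**Remark 2.1.** In a Taylor expansion of $\varphi(f)$ around $f_j$, the linear term integrates to zero. Hence $|\theta_j-\theta|\le C\|f-f_j\|_2^2$, and (2.2) always holds, for a larger $B$, with $r=0$ and $b=2s/d$. The classical condition $s>d/4$ is thus a special case of $b>1/2$. When $r\ge1$, the condition $b>1/2$ allows any $s>0$.

### 2.2 U-statistics and Hoeffding decomposition

For each compact box in $\mathcal O$, the Chebyshev series of $\varphi$ converges geometrically on a complex neighborhood of that box. We can therefore choose boxes $\mathcal K_n$ increasing slowly to $\mathcal O$, and real polynomials $\varphi_n$ of degree at most $(\log n)^2$, with two properties for large $n$:

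- $|\varphi_n-\varphi|\le1/n$ at all complex points within sup-distance $1/\log n$ of $\mathcal K_n$;
- the second derivatives of $\varphi$ are bounded by $\log n$ on $\mathcal K_n$.

These choices depend only on $\varphi$. If $\varphi$ is a polynomial, we take $\varphi_n=\varphi$.

Put $Z_{c,i}=W_i1\{X_i\in c\}/|c|$, which has mean $f_c$, and define
$$\hat\theta_j:=\sum_{c\in\mathcal D_j}|c|\sum_{l\ge0}\frac1{l!\,(n)_l}\sum_{i_1,\dots,i_l\text{ distinct}}D^l\varphi_n(0)[Z_{c,i_1},\dots,Z_{c,i_l}].$$
This is the unbiased U-statistic for $\int\varphi_n(f_j)$. For the integrated square, it is the usual second-order U-statistic with a histogram kernel. Let $\lambda_n=\exp(\sqrt{\log n})$. The results of this section are proved in Section A.1 of the Supplementary Material.

**Lemma 2.1.** *For large $n$, uniformly over laws satisfying (2.1) and over $j$ with $k_j\le n/\lambda_n$,*
$$\|\hat\theta_j-\theta_j-L_n\|_{L^2}\le Cn^{-1/2}\big(2^{-js}+(\log n)^2\lambda_n^{-1/2}\big).$$

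The leading error $L_n$ is the same at all resolutions. For this reason, extrapolating in $j$ does not inflate the asymptotic variance.

### 2.3 Extrapolation and honest Wald intervals

Given numbers $y_0,\dots,y_w$ with $w\ge2r$, consider the problem
$$\min_{\tau\in\mathbb R,\ e\in\mathcal E(r,\rho)}\ \max_{0\le i\le w}|y_i-\tau-e_i| .\tag{2.3}$$
We call the smallest minimizing $\tau$ the *$(r,\rho)$-extrapolation* of $y$, and the minimum value its *residual*.

**Lemma 2.2.** *The minimum in (2.3) is attained. For every $\tau'\in\mathbb R$ and $e'\in\mathcal E(r,\rho)$, the extrapolation $\tau$ satisfies*
$$|\tau-\tau'|\le2\Big(\frac{1+\rho}{1-\rho}\Big)^{2r}\max_{0\le i\le w}|y_i-\tau'-e_i'| .$$

Set $r_n=\lceil\log\log n\rceil$ and $\rho_n=1-1/r_n$. Let $J$ be the largest integer with $k_{J+2r_n}\le n/\lambda_n$. Our estimator is
$$\hat\theta:=\text{the }(r_n,\rho_n)\text{-extrapolation of }\hat\theta_J,\dots,\hat\theta_{J+2r_n}.$$
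On each $c\in\mathcal D_J$, let $\hat f$ be the projection of $n^{-1}\sum_iZ_{c,i}$ onto $\mathcal K_n$. Let $\hat\sigma^2$ be the empirical variance of $\nabla\varphi(\hat f(X_i))\cdot W_i$, and define
$$\mathrm{CI}_n:=\big[\hat\theta\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n\big].$$

**Proposition 2.3.** *For every class $\mathcal F$ with $b>1/2$,*
$$\sup_{P\in\mathcal F}\Big(\sqrt n\,\|\hat\theta-\theta-L_n\|_{L^2}+\|\hat\sigma-\sigma\|_{L^2}\Big)\to0 .$$
*Moreover, for every $\sigma_0>0$, $P(\theta\in\mathrm{CI}_n)\to1-\alpha$ uniformly over the laws in $\mathcal F$ with $\sigma\ge\sigma_0$.*

## 3 Scaling laws for rough nuisances

### 3.1 Gaussian fields and random series

We now show that $b>1/2$ holds for two standard types of random function $G=(G_1,\dots,G_m)$ on $[0,1)^d$.

**Assumption G.** The $G_a$ are restrictions of independent, continuous, centered, stationary Gaussian fields on $\mathbb R^d$. For some $s>0$, each has a spectral density $S_a(\xi)\le C(1+|\xi|)^{-d-2s}$. Each covariance function satisfies, uniformly in $z\in[-1,1]^d$,
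$$C_a(2^{-j}z)=C_a(0)+\sum_{\iota}e^{(\iota)}_jC_{a,\iota}(z)+O(2^{-jd}),\tag{3.1}$$
for finitely many transients $e^{(\iota)}$ and bounded measurable functions $C_{a,\iota}$.

The Matérn covariance satisfies this assumption for every smoothness $\nu>0$. Its spectral density is proportional to $(1+|\xi|^2)^{-\nu-d/2}$. The covariance is a series in $|z|^{2i}$ and $|z|^{2\nu+2i}$, the latter multiplied by $\log|z|$ when $\nu$ is an integer. The assumption also covers the covariances $\exp(-|z|^a)$ with $0<a\le2$, and it is preserved by invertible linear changes of $z$.

**Assumption H.** For some $s_1,\dots,s_m>0$,
$$G_a=\sum_{j\ge0}2^{-js_a}\sum_{c\in\mathcal D_j}\sum_{o=1}^{2^d-1}\xi_{a,c,o}\psi_{c,o}.$$
Here $\psi_{c,o}$ are the Haar wavelets of $c$, with values $\pm1$ on $c$. The arrays $(\xi_{a,c,o})_{a,o}$ are i.i.d. across dyadic cubes, with an arbitrary bounded law.

**Theorem 3.1.** *Let $d\ge1$, and let $G$ satisfy Assumption G or Assumption H. Almost every path of $G$ has the following property. For every smooth $\Psi:\mathbb R^{d+m}\to\mathbb R^\kappa$ such that $f(x)=\Psi(x,G(x))$ takes values in a compact subset of $\mathcal O$, there are a transient $e$ and a number $b>1/2$ such that*
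$$\theta_j=\theta+e_j+O(k_j^{-b}).$$

The proof is in Section A.2. The paths also satisfy the last inequality of (2.1) with some positive exponent, so Proposition 2.3 gives the statistical conclusion.

**Corollary 3.2.** *For almost every path of $G$, and every law $P$ with bounded $W$ and $p$ whose nuisance has the form in Theorem 3.1, the estimator $\hat\theta$ is efficient. In particular,*
$$\sqrt n(\hat\theta-\theta)\rightsquigarrow N(0,\sigma^2),$$
*and $P(\theta\in\mathrm{CI}_n)\to1-\alpha$ if $\sigma>0$.*

**Remark 3.1.** The probabilities in Corollary 3.2 refer only to the sample, with the nuisance held fixed. The exceptional set of paths does not depend on $\Psi$, so $\Psi$ may involve path-dependent normalizing constants. For the treatment effect with a binary outcome, one may take $p\propto e^{G_1}$, a logistic propensity score in $G_1+G_2$, and logistic outcome regressions in $G_2+G_3$ and $G_2+G_4$. Confounding is then present at every scale.

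**Remark 3.2.** The extrapolation step is essential. Take a density $f=1+G_1$ under Assumption H, with coefficients $\pm\eta$ for a small $\eta>0$. For the integrated square, $\theta-\theta_j$ is a positive multiple of $k_j^{-2s_1/d}$. If $s_1<d/4$, every $\hat\theta_j$ with $k_j\le n$ has a bias of larger order than $n^{-1/2}$.

### 3.2 Weierstrass perturbations

Scaling laws also arise without randomness. The designs simulated by Delatte (2026) are densities on $\mathbb R$ of the form
$$f(x)=a(x)\Big(1+\eta\sum_{l\ge0}2^{-ls}\cos(2\pi2^lx)\Big),\qquad 0<s<1/2,\tag{3.2}$$
where $a$ is absolutely continuous and $a,a'\in L^2(\mathbb R)$. The estimator used there is
$$U_n(h)=\frac1{(n)_2\,h}\sum_{i\ne i'}K\Big(\frac{X_i-X_{i'}}h\Big),$$
where $K$ is bounded and symmetric, $\int K=1$, and $\int|uK(u)|\,du<\infty$. The next result is proved in Section A.3.

**Proposition 3.3.** *Let $\tilde\theta$ be the $(r_n,\rho_n)$-extrapolation of $U_n(2^{-J}),\dots,U_n(2^{-J-2r_n})$, with $J$ defined for $d=1$. For every density of the form (3.2),*
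$$\sqrt n\Big(\tilde\theta-\int f^2\Big)\rightsquigarrow N\Big(0,\ 4\int f^3-4\Big(\int f^2\Big)^2\Big).$$

At $s=0.05$, for example, the rate improves from $n^{1/6}$ to $n^{1/2}$, without knowledge of $s$.

## 4 The integrated square: sharpness and adaptation

In this section, $W=1$, $\varphi(y)=y^2$ and $\mathcal K=[0,B]$. The proofs are in Section A.4.

### 4.1 The phase transition at $b=1/2$

**Proposition 4.1.** *Let $0<b\le1/2$ and $0<s\le bd/2$. Let $f_0$ be a density, bounded away from zero, that satisfies (2.1) and (2.2) with $B/2$ in place of $B$.*

1. *No estimator is efficient uniformly over $\mathcal F$.*
2. *If intervals $I_n$ have asymptotic coverage at least $1-\alpha>1/2$ uniformly over $\mathcal F$, then*
$$\liminf_{n\to\infty}\ n^{2b/(2b+1)}\,\mathbb E_{f_0}|I_n|>0 .$$

The bound applies even when $f_0$ obeys an exact scaling law. That law is therefore a real assumption about unobserved scales. An interval that allows for departures of size $k^{-b}$ pays for them whether or not they occur.

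### 4.2 Honest intervals across the transition

Adaptation to $b$ becomes possible if departures from the scaling law at fine resolutions are already visible at coarser ones. Fix $r$, $\rho$ and $w>2r$. Let $\delta_j\le\Delta_j$ be the residual of the $(r,\rho)$-extrapolation of $\theta_j,\dots,\theta_{j+w}$. For constants $L_0>0$ and $b_0>1/2$, let $\mathcal P$ be the class of densities satisfying (2.1), $\sigma\ge1/B$, and
$$\Delta_j\le L_0\delta_j+Bk_j^{-b_0}\qquad(j\ge0).\tag{4.1}$$
When $r=0$, we have $\Delta_j=\|f-f_j\|_2^2$ and $\delta_j=\frac12\|f_{j+w}-f_j\|_2^2$. Condition (4.1) is then the polished tail condition, relaxed to admit densities smoother than $d/4$.

Let $\tau_j$ and $\hat\delta_j$ be the extrapolation and residual of $\hat\theta_j,\dots,\hat\theta_{j+w}$, and put $\nu_j=\sqrt{k_j}/n$. Let $\hat\jmath$ minimize $\hat\delta_j+\nu_j$ over $j\ge J$, with minimum value $\hat R$. Set $\hat z=z_{1-\alpha/2}$ if $\sqrt n\hat R\le1/\log n$, and $\hat z=z_{1-\alpha/4}$ otherwise. Define
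$$\mathrm{CI}^{\rm ad}_n:=\big[\tau_{\hat\jmath}\pm(\hat z\,\hat\sigma/\sqrt n+A_0\hat R)\big].$$

**Proposition 4.2.** *There is a constant $A_0$, depending only on $\alpha,d,B,L_0,r,\rho,w$, such that*
$$\liminf_{n\to\infty}\inf_{f\in\mathcal P}P(\theta\in\mathrm{CI}_n^{\rm ad})\ge1-\alpha .$$
*For large $n$ and every $f\in\mathcal P$,*
$$\mathbb E|\mathrm{CI}^{\rm ad}_n|\le C\Big(n^{-1/2}+\inf_{j\ge0}(\Delta_j+\nu_j)\Big).$$
*If $\Delta_j=O(k_j^{-b})$ with $b>1/2$, then $\sqrt n\,|\mathrm{CI}_n^{\rm ad}|\to2z_{1-\alpha/2}\sigma$ in probability.*

**Remark 4.1.** If $\Delta_j=O(k_j^{-b})$ for an unknown $b>0$, the expected length is $O(n^{-1/2}\vee n^{-2b/(2b+1)})$. This is the order in Proposition 4.1. With $r=0$, we obtain honest intervals of length $O(n^{-1/2}\vee n^{-4s/(4s+d)})$ for unknown $s$. There is no logarithmic loss, including at $s=d/4$.

# Supplementary Material

## A Proofs

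### A.1 Proofs for the extrapolated estimator

*Proof of Lemma 2.1.* Take $n$ so large that $\mathcal K\subset\mathcal K_n$. For any $z$, consider
$$\sum_l\frac1{l!\,(n)_l}\sum_{i_1,\dots,i_l\text{ distinct}}D^l\varphi_n(z)[Z_{c,i_1}-z,\dots,Z_{c,i_l}-z].$$
This expression is symmetric and affine in each of $Z_{c,1},\dots,Z_{c,n}$, and it equals $\varphi_n(y)$ when all of them equal $y$. By polarization, these properties determine it uniquely, so it does not depend on $z$. Choosing $z=f_c$ in each cube gives the Hoeffding decomposition of $\hat\theta_j$.

The term $l=0$ is $\int\varphi_n(f_j)=\theta_j+O(1/n)$. The term $l=1$ is $(\mathbb P_n-P)[\nabla\varphi_n(f_j(X))\cdot W]$. Cauchy's inequality gives $|\nabla\varphi_n-\nabla\varphi|\le C\log n/n$ on $\mathcal K$. This term is therefore within $Cn^{-1/2}(2^{-js}+\log n/n)$ of $L_n$ in $L^2$.

For $l\ge2$, the term is $1/l!$ times a degenerate U-statistic. Its kernel is an orthogonal projection of
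$$\sum_c|c|\,D^l\varphi_n(f_c)[Z_{c,1},\dots,Z_{c,l}].$$
The summands have disjoint supports, and $\mathbb E|Z_{c,1}|^2\le B^3k_j$. By Cauchy's inequality, the partial derivatives of $\varphi_n$ of order $l$ are at most $C\,l!(\log n)^l$ on $\mathcal K$. Since $(n)_l\ge(n/2)^l$, the variance of the $l$-th term is at most
$$\frac{l!}{k_j}\Big(\frac{Ck_j(\log n)^2}{n}\Big)^l .$$
For $l\le(\log n)^2$ and $k_j\le n/\lambda_n$, consecutive bounds have ratio at most $1/2$ when $n$ is large. Their sum over $l\ge2$ is thus at most $C(\log n)^4/(n\lambda_n)$. □

*Proof of Lemma 2.2.* Put $\delta'=\max_i|y_i-\tau'-e'_i|$, and let $(\tau,e)$ be any pair that fits $y$ at least as well. Then
$$|\tau-\tau'+e_i-e_i'|\le2\delta'\qquad(0\le i\le w).$$
Let $\pi(z)=\sum_{l\le2r}\pi_lz^l$ be the product of the recurrence polynomials of $e$ and $e'$. It annihilates $e-e'$, so
$$|\pi(1)|\,|\tau-\tau'|\le2\delta'\sum_l|\pi_l| .$$
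Factoring $\pi$ gives $|\pi(1)|\ge(1-\rho)^{2r}$ and $\sum_l|\pi_l|\le(1+\rho)^{2r}$. This proves the inequality.

Taking $(\tau',e')=(0,0)$ shows that $\tau$ and $e_0,\dots,e_w$ may be restricted to a bounded set in (2.3). The admissible polynomials form a compact set, so the minimum is attained and the minimizing values of $\tau$ form a compact set. □

*Proof of Proposition 2.3.* For large $n$, $\mathcal E(r,\rho)\subset\mathcal E(r_n,\rho_n)$. Lemma 2.2 with $\tau'=\theta+L_n$ gives
$$|\hat\theta-\theta-L_n|\le2(2r_n)^{2r_n}\Big(\Delta_J+\sum_{j=J}^{J+2r_n}|\hat\theta_j-\theta_j-L_n|\Big).\tag{A.1}$$
We have $r_n(2r_n)^{2r_n}=\lambda_n^{o(1)}$, $\lambda_n=n^{o(1)}$ and $k_J=n^{1-o(1)}$. By (2.2) and Lemma 2.1, $\sqrt n$ times the $L^2$ norm of the right side is at most
$$n^{1/2-b+o(1)}+n^{-s/d+o(1)}+\lambda_n^{-1/2+o(1)}\to0 .$$

For the variance estimator, condition on $(X_1,W_1)$ and use that projection onto $\mathcal K_n$ is a contraction. This gives
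$$\mathbb E|\hat f(X_1)-f(X_1)|^2\le C(k_J/n+2^{-2Js}).$$
The gradient $\nabla\varphi$ is $C\log n$-Lipschitz on $\mathcal K_n$. Hence $\hat\sigma$ differs by $o(1)$ in $L^2$ from the empirical standard deviation of the variables $\nabla\varphi(f(X_i))\cdot W_i$. These variables are i.i.d. and uniformly bounded, so $\|\hat\sigma-\sigma\|_{L^2}\to0$ uniformly. The coverage statement follows from the Berry–Esseen theorem for $L_n$. □

### A.2 Proof of the almost sure scaling law

The following lemma passes from bounds for exponentials to a statement valid for all smooth functions at once. We say that jointly measurable random variables $A_j(z)$, $z\in\mathbb R^{d+m}$, *expand* if
$$A_j(z)=\sum_\iota e_j^{(\iota)}A^{(\iota)}(z)+R_j(z),$$
where the sum is finite, each $e^{(\iota)}$ is a deterministic constant sequence or transient, and for some $C,\eta>0$,
$$\|A^{(\iota)}(z)\|_{L^2}+k_j^{1/2+\eta}\|R_j(z)\|_{L^2}\le C(1+|z|)^C .$$

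**Lemma A.1.** *Suppose that $A_j$ expands. Then almost surely, for every Schwartz function $g$, the real part of $\int g(z)A_j(z)\,dz$ is the sum of a constant, a transient, and a term $O(k_j^{-1/2-\eta/2})$.*

*Proof.* For $C'$ large, the random variable
$$\int(1+|z|)^{-C'}\Big(\sum_\iota|A^{(\iota)}(z)|+\sum_jk_j^{1/2+\eta/2}|R_j(z)|\Big)dz$$
has finite mean. On the event where it is finite, the claim holds for every $g$ with $|g(z)|=O((1+|z|)^{-C'})$. □

*Proof of Theorem 3.1.* Write $h=2^{-j}$ and $\bar G(x)=(x,G(x))$, and let $x_c$ be the lower corner of $c\in\mathcal D_j$.

(*Part A: reduction to exponentials.*) On each cube, we decompose
$$\bar G(x_c+hu)=Y_c+I_c(u),\qquad u\in[0,1)^d .$$
Under Assumption G, take $Y_c=\bar G(x_c)$. We may decrease $s$ so that $s<1/2$. The spectral bound gives $\mathbb E|G(x+z)-G(x)|^2\le C|z|^{2s}$, so almost every path is Hölder of order $s/2$. Under Assumption H, let $Y_c$ consist of $x_c$ and the value on $c$ of the series truncated to levels below $j$. In both cases, $\sup_{c,u}|I_c(u)|$ is almost surely bounded by a multiple of a positive power of $h$.

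Fix such a path. We have $f_c=\int\Psi(Y_c+I_c(u))\,du$. Expand $\Psi$ at $Y_c$, and then $\varphi$ at $\Psi(Y_c)$, to a sufficiently high fixed order. For large $j$, this writes $\theta_j$, up to $O(h^d)$, as a finite sum of terms
$$h^d\sum_cH(Y_c)\prod_i\int I_c(u)^{\beta_i}\,du .$$
The $\beta_i$ are nonzero multi-indices, and the product may be empty. Each $H$ is independent of $j$ and smooth near the closure of the range of $\bar G$. After multiplication by a cutoff, we may take $H\in C_c^\infty(\mathbb R^{d+m})$.

By Fourier inversion and Lemma A.1, it suffices to show that each of the countably many families
$$A_j(z)=h^d\sum_ce^{\mathrm iz\cdot Y_c}\prod_i\int I_c(u)^{\beta_i}\,du\tag{A.2}$$
expands. These families do not involve $\Psi$, so neither does the exceptional set. The constant in the resulting expansion of $\theta_j$ must be $\theta$, because $\theta_j\to\theta$ and transients tend to zero.

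(*Part B: Haar series.*) Here $I_c(u)=E_j\bar G^{(c)}(u)$, where $E_j$ is the diagonal matrix with entries $h,\dots,h,h^{s_1},\dots,h^{s_m}$. The $\bar G^{(c)}$ are i.i.d. bounded copies of $\bar G$, independent of $(Y_c)$. Let $\varepsilon_j$ be the largest entry of $E_j$.

A nonempty product in (A.2) is a geometric sequence, at most $\varepsilon_j$, times a bounded function of $\bar G^{(c)}$. Replacing that function by its mean changes $A_j(z)$ by $O(\varepsilon_jk_j^{-1/2})$ in $L^2$, by conditional independence. It remains to expand $Z_j(z)=h^d\sum_ce^{\mathrm iz\cdot Y_c}$.

Put $Z(z)=\int e^{\mathrm iz\cdot\bar G(x)}dx$ and $\chi(z)=\mathbb EZ(z)$. We have
$$Z(z)=h^d\sum_ce^{\mathrm iz\cdot Y_c}\int e^{\mathrm i(E_jz)\cdot\bar G^{(c)}(u)}du .$$
The integrals are i.i.d., have mean $\chi(E_jz)$, and lie within $C\varepsilon_j|z|$ of $1$. Therefore
$$\|Z(z)-\chi(E_jz)Z_j(z)\|_{L^2}\le C|z|\,\varepsilon_jk_j^{-1/2}.$$
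Let $T$ be the Taylor polynomial of $1/\chi$ at zero of degree $N-1$. Since $|\chi|\le1$, we have $|T(z)\chi(z)-1|\le C|z|^N$ for all real $z$. Hence
$$\|Z_j(z)-T(E_jz)Z(z)\|_{L^2}\le C(1+|z|)^N\big(\varepsilon_jk_j^{-1/2}+\varepsilon_j^N\big).$$
Each monomial of $T(E_jz)$ is constant or geometric in $j$. For $N$ large, this shows that $Z_j$ expands.

(*Part C: Gaussian fields, Wick ordering.*) Write $z=(\omega,t)\in\mathbb R^d\times\mathbb R^m$. Multiplying out the increments shows that (A.2) is a finite sum of terms of the following kind. Each is a nonnegative integer power of $h$ times the integral, against a fixed finite signed measure in $u=(u_1,\dots,u_q)\in[0,1]^{dq}$, of
$$h^d\sum_ce^{\mathrm i\omega\cdot x_c}\,e^{\mathrm it\cdot G(x_c)}\prod_{i=1}^qG_{a_i}(x_c+hu_i).\tag{A.3}$$
Some $u_i$ may coincide or equal zero. We show that (A.3) expands, with sequences and constants independent of $u$.

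We use two standard facts on Wick products (Janson, 1997, Chapters 3 and 4).

- For a complex linear combination $Z$ of centered jointly Gaussian variables, $e^Z=\mathbb E[e^Z]\sum_l{:}Z^l{:}/l!$.
- Wick products of different degrees are orthogonal, and $Z_1\otimes\dots\otimes Z_l\mapsto{:}Z_1\cdots Z_l{:}$ extends to a linear map of norm at most $\sqrt{l!}$ from the Hilbert tensor product into $L^2$.

Put $F=t\cdot G(x_c)$, $F_i=G_{a_i}(x_c+hu_i)$ and $v=\operatorname{Var}F\le C|t|^2$. Apply the first fact to $\mathrm iF+\sum_iy_iF_i$, and differentiate once in each $y_i$ at zero. This gives
$$e^{\mathrm iF}\prod_{i\le q}F_i=\sum_{I\subset\{1,\dots,q\}}c_I\,e^{-v/2}\sum_{l\ge0}\frac{\mathrm i^l}{l!}\,{:}F^l\prod_{i\in I}F_i{:}\ .$$
Each $c_I$ is a polynomial in $t$ and in the covariances $C_a(hu_i)$ and $C_a(h(u_i-u_{i'}))$. By stationarity, it does not depend on the cube. By (3.1), it expands with deterministic coefficients and a remainder of order $h^d$.

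After relabeling $I$ as $\{1,\dots,q\}$, it remains to expand
$$V(h)=e^{-v/2}\sum_{l\ge0}\frac{\mathrm i^l}{l!}\,h^d\sum_ce^{\mathrm i\omega\cdot x_c}\,{:}(t\cdot G(x_c))^l\prod_{i\le q}G_{a_i}(x_c+hu_i){:}\ .$$
Set $\gamma=d/2+s$ and $N=\lfloor\gamma\rfloor$. Since $0<s<1/2$, we have $N<\gamma<N+1$. We prove that $V(h)$ is a polynomial of degree $N$ in $h$, with random coefficients, up to an $L^2$ error of order $h^\gamma=k_j^{-1/2-s/d}$.

(*Part D: Gaussian fields, spectral bounds.*) The field $t\cdot G$ has spectral density $S^t=\sum_at_a^2S_a$, of total mass $v$. Identify the value at $x$ of each stationary field with the function $e^{\mathrm i\xi\cdot x}$ in the $L^2$ space of its spectral measure. By the second fact above, the $l$-th term of $V(h)$ is the image of
$$g_h(\xi)=D_h(\zeta)\exp\Big(\mathrm ih\sum_{i\le q}u_i\cdot\xi_i\Big),\qquad\zeta=\omega+\sum_{i\le q+l}\xi_i,\qquad D_h(\zeta)=h^d\sum_ce^{\mathrm i\zeta\cdot x_c},$$
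under a linear map that does not depend on $h$. This map has squared norm at most $e^{-v}(l+q)!/(l!)^2$ on $L^2(\mu_l)$, where
$$\mu_l(d\xi)=\prod_{i\le q}S_{a_i}(\xi_i)\prod_{q<i\le q+l}S^t(\xi_i)\,d\xi .$$

Let $D_0(\zeta)=\int_{[0,1]^d}e^{\mathrm i\zeta\cdot x}dx$. Summing the geometric series gives
$$D_h(\zeta)=D_0(\zeta)\prod_{i=1}^d\frac{\mathrm ih\zeta_i}{e^{\mathrm ih\zeta_i}-1}.$$
This formula makes $g_h$ analytic in $h$ near zero. Let $\tilde g_h$ be its Taylor polynomial of degree $N$, and put $M=1+|\omega|+\sum_i|\xi_i|$. The coefficients of $\tilde g_h$ are bounded by $C|D_0(\zeta)|M^N$, and
$$|g_h-\tilde g_h|\le\begin{cases}C|D_0(\zeta)|(hM)^{N+1},&hM<1,\\ |D_h(\zeta)|+C|D_0(\zeta)|(hM)^N,&hM\ge1.\end{cases}\tag{A.4}$$
The constants do not depend on $l$.

Write $Q_l$ for any quantity of the form $C(1+|\omega|+|t|+l)^C(v^l+lv^{l-1})$, where the last factor is $1$ when $l=0$. We claim that for all $\Lambda\ge1$,
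$$\int_{M\ge\Lambda}|D_0(\zeta)|^2d\mu_l\le Q_l\Lambda^{-2\gamma},\qquad\int_{M\ge1/h}|D_h(\zeta)|^2d\mu_l\le Q_lh^{2\gamma}.\tag{A.5}$$
For the second inequality, set $\Lambda=1/h$. If $\Lambda\le2(1+|\omega|)$, both bounds follow because $|D_0|,|D_h|\le1$ and $\mu_l$ has mass at most $Cv^l$. Otherwise, $M\ge\Lambda$ forces $|\xi_i|\ge\Lambda/(2(l+q))$ for some $i$. On that set, the spectral density attached to $\xi_i$ is at most
$$C(1+|t|^2)(l+q)^{2\gamma}\Lambda^{-2\gamma}(1+|\xi_i|/\Lambda)^{-2\gamma}.$$
We integrate in this $\xi_i$ first.

- For $D_0$, Plancherel's identity gives $\int|D_0|^2=(2\pi)^d$.
- The function $|D_h|^2$ is periodic, with integral $(2\pi)^d$ over every cube of side $2\pi/h$. The suprema of $(1+h|\xi_i|)^{-2\gamma}$ over a tiling by such cubes have a bounded sum, because $2\gamma>d$.

The remaining variables contribute at most $Cv^l$ or $Cv^{l-1}$. Summing over $i$ proves (A.5).

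Now split the range of $M$ into dyadic intervals. Since $N<\gamma<N+1$, the bounds (A.4) and (A.5) give
$$\int|g_h-\tilde g_h|^2d\mu_l\le Q_lh^{2\gamma},\qquad\int|D_0(\zeta)|^2M^{2N}d\mu_l\le Q_l .$$
Terms with different $l$ are orthogonal. Because Poisson moments are polynomials in $v$,
$$\sum_le^{-v}\frac{(l+q)!}{(l!)^2}Q_l\le C(1+|\omega|+|t|)^C .$$
Thus $V(h)=\sum_{i\le N}h^iV_i+R(h)$, where $\|V_i\|_{L^2}$ and $h^{-\gamma}\|R(h)\|_{L^2}$ are bounded by a polynomial in $|z|$, uniformly in $u$. Each $V_i$ is an $L^2$ limit of fixed linear combinations of the $V(h)$, so it has a version jointly measurable in $(z,u)$. Multiplying by $c_I$ and integrating over $u$ shows that (A.2) expands. □

### A.3 Proof for the Weierstrass perturbations

*Proof of Proposition 3.3.* Let $g(z)=\frac12\|f(\cdot+z)-f\|_2^2$. A change of variables gives the identity, also used by Delatte (2026),
$$\mathbb EU_n(h)=\int f^2-\int K(u)g(hu)\,du .$$
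Write $F$ for the bounded series in (3.2). Since $\|a(\cdot+z)-a\|_2\le C(|z|\wedge1)$,
$$g(z)=\frac{\eta^2}2\int a^2(x)\big(F(x+z)-F(x)\big)^2dx+O(|z|).$$
The increment of $F$ is
$$F(x+z)-F(x)=-2\sum_{l\ge0}2^{-ls}\sin(\pi2^lz)\sin\big(2\pi2^l(x+z/2)\big).$$

Expand its square into cosines in $x$. An oscillating term with indices $l\ge l'$ has frequency at least $\pi2^l$. Its integral against $a^2$ is $O(2^{-l})$, because $(a^2)'\in L^1$. Its coefficient is $O(2^{-(l+l')s}2^l|z|)$. These terms therefore sum to $O(|z|)$. The nonoscillating terms give
$$g(z)=\Gamma(z)+O(|z|),\qquad\Gamma(z)=\eta^2\|a\|_2^2\sum_{l\in\mathbb Z}4^{-ls}\sin^2(\pi2^lz).$$
Here we added the indices $l<0$, whose contribution is $O(|z|)$ since $s<1/2$.

The function $\Gamma$ satisfies $\Gamma(z/2)=4^{-s}\Gamma(z)$ and $\Gamma(z)\le C|z|^{2s}$. Consequently,
$$\mathbb EU_n(2^{-j})=\int f^2-4^{-js}\int K\Gamma+O(2^{-j}),$$
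which is a scaling law with $r=1$ and $b=1$.

We also have $g(z)\le C|z|^{2s}$, so $\|K_h*f-f\|_2\le Ch^s$ for $K_h=K(\cdot/h)/h$. Since $f$ is bounded, the Hoeffding decomposition gives
$$\|U_n(h)-\mathbb EU_n(h)-2(\mathbb P_n-P)f\|_{L^2}\le C\big(n^{-1/2}h^s+n^{-1}h^{-1/2}\big).$$
The argument based on (A.1) now yields $\tilde\theta=\int f^2+2(\mathbb P_n-P)f+o_p(n^{-1/2})$. □

### A.4 Proofs for sharpness and adaptation

*Proof of Proposition 4.1.* We use the random sign construction of Bickel and Ritov (1988). Let $j$ be the smallest integer with $k:=k_j\ge n^{2/(2b+1)}$. Put $\varepsilon^2=\eta k^{-b}$ for a small constant $\eta>0$. Choose one Haar wavelet $\psi_c$ in each $c\in\mathcal D_j$, draw independent uniform signs $\xi_c$, and define
$$f_\xi=f_0+\varepsilon\sum_c\xi_c\psi_c .$$
For large $n$, this is a density bounded by $B$. The change in the functional is
$$D:=\theta(f_\xi)-\theta(f_0)=\varepsilon^2+2\varepsilon\sum_c\xi_c\int f_0\psi_c .$$
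The last sum has variance at most $B^2/k$, and $k\varepsilon^2\to\infty$. Hence $D\in[\varepsilon^2/2,2\varepsilon^2]$ with probability tending to one.

For $i\le j$, the perturbation changes the $L^2$ approximation error at level $i$ by at most $\varepsilon$, and it changes $\theta_i-\theta$ by $-D$. For $i>j$, it changes neither. Thus, for small $\eta$, we have $f_\xi\in\mathcal F$ on the preceding event.

Let $\bar P$ be the mixture over $\xi$ of the laws of the sample, let $\xi'$ be an independent copy of $\xi$, and put $m_0=\inf f_0$. Then
$$1+\chi^2(\bar P,P_{f_0}^n)=\mathbb E\Big(1+\varepsilon^2\sum_c\xi_c\xi_c'\int_c\frac1{f_0}\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2km_0^2}\Big)\le\exp\Big(\frac{\eta^2}{2m_0^2}\Big).$$
The total variation distance is therefore at most a constant $\beta$ that tends to zero with $\eta$.

For the first claim, suppose that $\tilde\theta$ is uniformly efficient, and set $S=\tilde\theta+\theta(f_0)-2\mathbb P_nf_0$. Under $f_0$, we have $S=o_p(n^{-1/2})$. Under $f_\xi\in\mathcal F$,
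$$S=\|f_\xi-f_0\|_2^2+2(\mathbb P_n-P_{f_\xi})(f_\xi-f_0)+o_p(n^{-1/2})=\varepsilon^2+o_p(n^{-1/2}).$$
Since $b\le1/2$, $\sqrt n\,\varepsilon^2$ is bounded away from zero. So $S$ distinguishes $P^n_{f_0}$ from $\bar P$ with vanishing errors, which is impossible when $\beta<1$.

For the second claim, under $\bar P$ the interval contains a point at least $\theta(f_0)+\varepsilon^2/2$ with probability at least $1-\alpha-o(1)$. Under $f_0$, it therefore contains both such a point and $\theta(f_0)$ with probability at least $1-2\alpha-\beta-o(1)$. This is positive for small $\eta$, and $\varepsilon^2\asymp n^{-2b/(2b+1)}$. □

*Proof of Proposition 4.2.* Put $\epsilon_j=\hat\theta_j-\theta_j-L_n$. The Hoeffding decomposition of this second-order U-statistic gives, for every $j$,
$$\mathbb E\epsilon_j^2\le\frac{4B}n\|f-f_j\|_2^2+\frac{2Bk_j}{n(n-1)}.$$
Recall that $k_J=n^{1-o(1)}$, so $\nu_J=n^{-1/2-o(1)}$. For large $n$ and all $j\ge J$, it follows that $\mathbb E\epsilon_j^2\le C\nu_j^2$ and $Bk_j^{-b_0}\le\nu_j$.

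Define
$$N_j=\max_{j\le i\le j+w}|\epsilon_i|,\qquad N(x)=\max\{N_j:j\ge J,\ \nu_j\le x\},$$
with an empty maximum equal to zero. The $\nu_j$ grow geometrically, so $\mathbb EN(x)\le Cx$. Residuals are unchanged by adding a constant to the data and are 1-Lipschitz in the sup-norm. Hence $|\hat\delta_j-\delta_j|\le N_j$.

Let $R=\min_{j\ge J}(\Delta_j+\nu_j)$. Evaluating $\hat\delta_j+\nu_j$ at the index attaining $R$ gives
$$\mathbb E\hat R\le CR .\tag{A.6}$$
Since $\nu_{\hat\jmath}\le\hat R$, condition (4.1) and Lemma 2.2 give
$$R\le\Delta_{\hat\jmath}+\nu_{\hat\jmath}\le C\big(\hat R+N(\hat R)\big),\qquad|\tau_{\hat\jmath}-\theta-L_n|\le C\big(\hat R+N(\hat R)\big).\tag{A.7}$$

Let $\eta>0$ be small. If $\hat R\le\eta R$, the first part of (A.7) forces $N(\eta R)\ge R/(2C)$. By Markov's inequality,
$$P(\hat R\le\eta R)\le C\eta .\tag{A.8}$$
Markov's inequality also gives $P(\hat R>R/\eta)\le C\eta$ and $P(N(R/\eta)>R/\eta^2)\le C\eta$. Outside these three events, $N(\hat R)\le\hat R/\eta^3$. By (A.7), we can therefore choose $A_0$ so that, uniformly over $\mathcal P$,
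$$P\big(|\tau_{\hat\jmath}-\theta-L_n|>A_0\hat R\big)\le\alpha/2 .\tag{A.9}$$

To prove coverage, take any sequence of densities in $\mathcal P$. The consistency of $\hat\sigma$ used only (2.1), so $\sqrt nL_n/\hat\sigma\rightsquigarrow N(0,1)$ along this sequence. After passing to a subsequence, one of two cases holds.

- If $\sqrt nR\to0$, then (A.6) and (A.7) give $\tau_{\hat\jmath}=\theta+L_n+o_p(n^{-1/2})$. Coverage follows because $\hat z\ge z_{1-\alpha/2}$.
- If $\sqrt nR$ is bounded away from zero, then (A.8) gives $\hat z=z_{1-\alpha/4}$ with probability tending to one. Coverage follows from (A.9) and a union bound.

For the length, $\Delta_j$ is nonincreasing and $\nu_J\le n^{-1/2}$, so
$$R\le n^{-1/2}+\inf_{j\ge0}(\Delta_j+\nu_j).$$
The expected length bound follows from (A.6) and $\mathbb E\hat\sigma\le C$. Finally, if $\Delta_j=O(k_j^{-b})$ with $b>1/2$, then $\sqrt nR=O(\lambda_n^{-1/2})$. Hence $\sqrt n\hat R=o_p(1/\log n)$, which gives the last claim. □
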